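# Worst-case quality of insertion local search and variable neighborhood search for single row facility layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis (2015) showed that a best insertion move for the single row facility layout problem with $n$ facilities can be found in $O(n^2)$ time, and built a variable neighborhood search (VNS) on this procedure. We study the worst-case quality of the resulting layouts. For zero clearances and arbitrary lengths, a layout that cannot be improved by relocating $k$ facilities costs $O(n/k)$ times the optimum, and this is tight. We then consider insertion-based VNS with a random start and at most $0.4n$ interchanges per shake. For any $T=2^{o(n)}$, we construct a zero-clearance instance with polynomially bounded integer data on which, with high probability, the ratio after $T$ shakes is still $\Omega(n/\log(nT))$. Polynomially many shakes therefore improve the guarantee of a single descent by at most a logarithmic factor. For a variant that shakes by relocating up to $\sqrt n$ facilities, the worst-case ratio with zero clearances is $\Theta(n\log n/\log T)$ for $n^7\le T\le n^{\sqrt n}$.

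*Keywords:* Combinatorial optimization; Single row facility layout; Local search; Variable neighborhood search; Worst-case analysis

## 1. Introduction

Heuristics for permutation problems are often improved by making their local search faster, so that more descents fit into the same time. This paper asks how much such improvements can achieve for the *single row facility layout problem* (SRFLP) of Simmons (1969). An instance consists of a set $V$ of $n$ facilities with lengths $L_u>0$ and symmetric flows $w_{uv}\ge0$, not all zero. A layout is a permutation $p$ of $V$, and the goal is to minimize

$$F(p)=\sum_{\{u,v\}\subseteq V}w_{uv}\,d_p(u,v),\tag{1}$$

where $d_p(u,v)$ is the distance between the centers of $u$ and $v$. We denote the minimum by $F^*$ and call $F(p)/F^*$ the *ratio* of $p$. Clearances between neighboring facilities are zero except in Section 5.3. Equal clearances can be absorbed into the lengths.

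Kothari and Ghosh (2013) explored the insertion and interchange neighborhoods in $O(n^3)$ time. Palubeckis (2015) reduced this to $O(n^2)$ and used the insertion procedure within variable neighborhood search (VNS; Mladenović & Hansen, 1997). His algorithm matched the best known value on every benchmark from the literature on which it was run. Both neighborhoods remain in use, for example in the matheuristic of Pammer and Sinnl (2025).

The quality of local optima has been analyzed for other problems, including the quadratic assignment problem (Angel & Zissimopoulos, 1998) and the traveling salesman problem (Chandra, Karloff, & Tovey, 1999). Brimberg, Hansen, and Mladenović (2004) gave general conditions for the global convergence of VNS. Sudholt (2008) showed that iterated local search needs exponential time to solve certain instances of three binary problems. We know of no worst-case analysis of the solution quality of these heuristics for the SRFLP with unequal lengths.

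Our main results are as follows.

- A layout that no relocation of $k$ facilities improves has ratio $O(n/k)$, whatever the lengths, and this order is exact (Propositions 2 and 6). In particular, insertion-based local search has worst-case ratio $\Theta(n)$. The ratio of interchange-based local search is unbounded already for $n=7$.
- Suppose that insertion-based VNS starts at random and makes at most $k_{\max}\le(1/2-\delta)n$ interchanges per shake, for a fixed $\delta>0$. On suitable instances its ratio after $T$ shakes is $\Omega(n\log(n/k_{\max})/\log(nT))$, with probability tending to one as this bound grows (Proposition 8). This covers the setting $k_{\max}=0.4n$ of Palubeckis (2015). A polynomial speedup of neighborhood exploration changes the bound by only a constant factor.
- For shakes by random relocations with $k_{\max}=\lfloor\sqrt n\rfloor$ and $n^7\le T\le n^{\sqrt n}$, the same lower bound is tight (Proposition 9).

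A bad local optimum does not suffice for the second result. The start is random, and one shake may displace 80 percent of the facilities. We therefore follow entire descents from almost random layouts.

Section 2 fixes the notation and the algorithms. Section 3 proves the upper bound, and Section 4 constructs the hard instances. Section 5 treats VNS, and Section 6 concludes. Three proofs are deferred to Appendix A.

## 2. Preliminaries

For a layout $p$, the *cut value* $c_m$ is the total flow across the gap between positions $m$ and $m+1$, with $c_0=c_n=0$. Proposition 1 of Palubeckis (2015) gives $F(p)=\sum_m L_{p(m)}(c_{m-1}+c_m)/2$. Let $g_p(u)$ be the larger of the two cut values next to $u$, and put $\Phi(p)=\sum_uL_ug_p(u)$. Then

$$F(p)\le\Phi(p)\le 2F(p).\tag{2}$$

Let $o_p(u)$ be the total flow between facilities on opposite sides of $u$. Expanding the distances in (1) gives

$$F(p)=B+\sum_uL_u\,o_p(u),\tag{3}$$

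where $B=\sum_{\{u,v\}}w_{uv}(L_u+L_v)/2$ does not depend on $p$. We write $L(S)=\sum_{u\in S}L_u$.

A *$k$-relocation* removes at most $k$ facilities and reinserts them anywhere, keeping the order of the others. An *insertion* is a 1-relocation. Let $G_k(p)\ge0$ be the largest decrease of $F(p)$ that a $k$-relocation achieves. The descent LS applies a best insertion as long as $G_1(p)>0$, with ties broken arbitrarily. Algorithms LS2 and LS3 of Palubeckis (2015) both implement LS.

An *interchange shake* of depth $k$ swaps $k$ disjoint pairs of facilities chosen uniformly at random. A *relocation shake* of depth $k$ chooses $k$ facilities uniformly, and then chooses uniformly a layout in which the others keep their order. We study the following scheme.

```
VNS
1. Apply LS to a uniformly random layout. Call the result p.
2. Repeat T times:
   2.1. Choose a depth k between 1 and k_max.
   2.2. Shake p with depth k and apply LS. Call the result q.
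   2.3. If F(q) < F(p), replace p by q.
3. Return p.
```

Palubeckis (2015) uses interchange shakes, increases the depth cyclically, and resets it after an improvement. Our lower bounds allow any rule in Step 2.1.

We need two probability bounds. First, suppose that $Y_1,\dots,Y_s\in[0,b]$ are revealed in turn, each with conditional mean at most $\mu$. The martingale form of the inequality of Hoeffding (1963) gives

$$\Pr\Big[\sum_iY_i\ge s(\mu+\varepsilon b)\Big]\le e^{-2s\varepsilon^2}.\tag{4}$$

Second, the empirical distribution function of $M$ independent uniform variables on $[0,1]$ is everywhere within $\varepsilon$ of the identity, except with probability at most $2e^{-2M\varepsilon^2}$ (Massart, 1990).

## 3. An upper bound for insertion-based local search

With equal lengths, every layout has ratio at most $n-1$. With unequal lengths there is no such bound, and cuts of very different magnitudes may all contribute to the cost. We treat one magnitude at a time. As is usual in analyses of local search (e.g., Arya et al., 2004), we add up inequalities for test moves derived from an optimal solution.

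Fix a layout $p$, an optimal layout $p^*$, and $1\le k\le n$. Write $g=g_p$, $g^*=g_{p^*}$ and $R=10n/k$. For $h>0$, let $U_h=\{u:g(u)>h\}$.

**Proposition 1.** *For every $h>0$,*

$$\sum_{u\in U_h,\ Rg^*(u)\le h}L_u\,g(u)\ \le\ 3h\,L(U_h)+nG_k(p).\tag{5}$$

**Proof.** Put $\tau=h/R$, and call $u$ *light* if $g^*(u)\le\tau$. The total flow at a light facility is at most $2\tau$, so

$$g(u)\le o_p(u)+2\tau\quad\text{for light }u.\tag{6}$$

Split $p^*$ into *runs* at all gaps with cut value at most $\tau$. Each light facility is a run by itself. Group the runs from left to right into *parts*: add the next run to the current part if the result has at most $k$ facilities, and otherwise start a new part with it. Two consecutive parts together have more than $k$ facilities. Hence there are $m\le 2n/(k+1)+1\le3n/k$ parts, and $R\ge2m+4$.

A part with more than $k$ facilities is a single run and contains no light facility. Discard these parts. The flow between any part and its complement is at most $2\tau$.

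Next, split $p$ into *blocks* at all gaps with cut value at most $h$. The set $U_h$ is the union of the blocks with at least two facilities. Take such a block $J$ and a remaining part $A$ with $S=A\cap J\ne\emptyset$. Obtain $q$ from $p$ by moving $S$ to the left end of $J$. Within $S$, order different runs as in $p^*$, and order facilities of the same run as in $p$. This is a $k$-relocation, and $o_q(u)=o_p(u)$ for $u\notin J$.

Let $e_S$ be the flow between $S$ and the facilities to the right of $J$. If $u\in J\setminus S$, any pair newly separated by $u$ joins $S$ to $J\setminus S$ or to the right of $J$. Since $J\setminus S$ is disjoint from $A$,

$$o_q(u)\le o_p(u)+2\tau+e_S.$$

If $u\in S$, the pairs separated by $u$ in $q$ are of four kinds.

1. Pairs with a facility to the left of $J$ carry flow at most $h$.
2. Pairs joining $S$ to $J\setminus S$ or to the right of $J$ carry at most $2\tau+e_S$.
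3. Pairs in $S$ not contained in the run of $u$ cross one of the two gaps that bound this run in $p^*$. They carry at most $2\tau$.
4. Pairs in $S$ contained in the run of $u$ were already separated by $u$ in $p$. They carry at most $o_p(u)$, and there are none if $u$ is light.

Substitute these bounds into (3). Using $F(q)\ge F(p)-G_k(p)$ and (6), we obtain

$$\sum_{u\in S\text{ light}}L_ug(u)\le L(J)(2\tau+e_S)+L(S)(h+4\tau)+G_k(p).$$

For fixed $J$ the sets $S$ are disjoint, so $\sum_Se_S\le h$ and $\sum_SL(S)\le L(J)$. The first two terms on the right therefore sum to at most $L(J)(2h+(2m+4)\tau)\le3hL(J)$. Over all blocks there are at most $n$ nonempty sets $S$. Summing over $J$ proves (5). □

We combine the levels by integrating against $dh/h$, a standard device for $L\log L$ estimates in real analysis (e.g., Stein, 1969). Put $K=80e^4$.

**Proposition 2.** *For zero clearances, every layout $p$ and every $1\le k\le n$,*

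$$F(p)\le K\,\frac nk\,F^*+4n^2G_k(p).\tag{7}$$

*In particular, every layout returned by LS has ratio at most $Kn$.*

**Proof.** Let $X=\{u:g(u)>e^4Rg^*(u)\}$, and let $H$ be the union of the intervals $[e^{-4}g(u),g(u))$ over $u\in X$. Each interval has measure 4 with respect to $dh/h$, so $H$ has measure at most $4n$. A facility $u\in X$ appears on the left of (5) for every $h$ in its own interval. Dividing (5) by $h$ and integrating over $H$ gives

$$4\sum_{u\in X}L_ug(u)\le3\int_0^\infty L(U_h)\,dh+4n^2G_k(p)=3\Phi(p)+4n^2G_k(p).$$

By the definition of $X$, we have $\sum_{u\in X}L_ug(u)\ge\Phi(p)-e^4R\,\Phi(p^*)$. Thus $\Phi(p)\le4e^4R\,\Phi(p^*)+4n^2G_k(p)$, and (2) yields (7). □

There is no corresponding bound for interchanges.

**Example 1.** Take seven facilities with lengths $(1,1,t,t^2,t,1,1)$, where $t\ge1$. The nonzero flows are $w_{12}=w_{67}=t$ and $w_{23}=w_{35}=w_{56}=1$. The identity layout costs $B+t^2$, with $B=4t+1$. Inserting facility 4 at an end gives cost $B$.

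After any interchange that leaves facility 4 in the interior, this facility still contributes at least $t^2$ to (3). Interchanging it with facility 1 puts facility 3 between facilities 2 and 1, which also contributes $t^2$. Facility 7 is symmetric. So the identity is locally optimal for interchanges, and its ratio exceeds $t/4$.

## 4. A family of hard instances

Let $s_0\ge3600$ be an absolute integer constant, fixed in the proof of Proposition 5. Take integers $s\ge s_0$ and $a\ge1$ with $N:=a(2s+1)\le n/50$. Put

$$M=n-N,\qquad \ell=n^4,\qquad\omega=n^8,\qquad\Lambda=n^{16}.$$

The instance $I(n,s,a)$ has three kinds of facilities.

- The *wall* consists of $M$ facilities of length $\ell$, with flow $\omega$ between any two.
- The *clusters* $C_1,C_1',\dots,C_a,C_a'$ have $s$ *members* each. Members have length 1, and any two members of the same cluster have flow 1.
- The *spacers* $z_1,\dots,z_a$ have length $\Lambda$. Spacer $z_i$ has flow 1 to one member of $C_i$ and to one member of $C_i'$.

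All other flows are zero. A good layout keeps $C_i$, $z_i$ and $C_i'$ together. We will show that LS instead sends a typical cluster to the side of the wall that is nearer to its average position.

For a facility $v$ not belonging to the wall, let $x(v)$ be the number of wall facilities to its left. Call $v$ *inside* if $0<x(v)<M$. A layout is *settled* if nothing is inside and each cluster lies entirely on one side of the wall. Its *pattern* records these sides. Spacer $z_i$ is *torn* if $C_i$ and $C_i'$ are on opposite sides.

In an arbitrary layout, a cluster $C$ *leans left* if

$$\sum_{v\in C}x(v)\le(s/2-3)M\quad\text{and}\quad|\{v\in C:x(v)>0.9M\}|\le s/4.\tag{8}$$

It *leans right* if the same holds with $M-x(v)$ in place of $x(v)$.

**Proposition 3.** *Let $p$ be a settled layout of $I(n,s,a)$.*

*(i) If $b$ spacers are torn, the ratio of $p$ is at least $b^2/(16a)$.*

*(ii) Suppose that at most $n/20$ facilities are relocated, including at most $s/4$ members of a cluster $C$. Then $C$ leans to the side it occupied in $p$.*

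**Proof.** (i) Consider the order $C_1,z_1,C_1',\dots,C_a,z_a,C_a'$, followed by the wall. The spacer flows cost at most $a\Lambda+n$, the cluster flows at most $n^3$, and the wall flows at most $n^{15}/2$. Hence $F^*\le\frac32a\Lambda$.

In $p$, each torn spacer has a unit flow to the other side of the wall. At least $b/2$ torn spacers lie on one side. The $j$-th of them, counted from the wall, contributes at least $(j-\frac12)\Lambda$. Thus $F(p)\ge b^2\Lambda/8$, which proves (i).

(ii) A member that is not relocated is passed by at most $n/20\le M/19$ wall facilities. If $C$ was on the left, the second condition of (8) follows at once, and the sum in (8) is at most $sM/4+sM/19\le(s/2-3)M$. The right side is symmetric. □

The next two statements are proved in Appendix A.

**Proposition 4.** *Apply LS to any layout of $I(n,s,a)$. In the resulting layout nothing is inside, and every cluster that initially leaned to one side lies entirely on that side of the wall. The resulting layout is settled.*

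**Proposition 5.** *In a uniformly random layout of $I(n,s,a)$, with probability at least $1-3e^{-a/40}$, the clusters $C_i$ and $C_i'$ lean to opposite sides for at least $a/10$ indices $i$.*

These facts show that Proposition 2 is tight and that random restarts do not help.

**Proposition 6.** *Assume zero clearances.*

*(i) For $1\le k\le n$, the worst-case ratio of a layout with $G_k(p)=0$ is $\Theta(n/k)$.*

*(ii) For all large $n$ there is an instance on which $e^{\Omega(n)}$ runs of LS from uniformly random layouts all return ratio $\Omega(n)$, with probability $1-e^{-\Omega(n)}$.*

**Proof.** (i) The upper bound is Proposition 2. For the lower bound, put $s=\max\{s_0,4k\}$ and $a=\lfloor n/(150s)\rfloor$. If $a=0$, then $n/k=O(1)$ and there is nothing to prove.

Otherwise fix a pattern in which every spacer is torn, and let $p$ be a cheapest settled layout with this pattern. Let $q$ arise from $p$ by a $k$-relocation. By Propositions 3(ii) and 4, LS takes $q$ to a settled layout with the same pattern. Hence $F(q)\ge F(p)$. So $G_k(p)=0$, and $p$ has ratio at least $a/16=\Omega(n/k)$.

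(ii) Take $s=s_0$ and $a=\lfloor n/(150s_0)\rfloor$. By Propositions 3–5, one run returns ratio at least $a/1600$, except with probability $3e^{-a/40}$. Apply the union bound to $\lfloor e^{a/80}\rfloor$ runs. □

## 5. Variable neighborhood search

### 5.1. The lower bound

A shake scatters much of each cluster, but the members left in place still bias its average position. The next statement, also proved in Appendix A, quantifies this.

**Proposition 7.** *Let $0<\delta<1/2$, $s\ge30/\delta$, $N\le\delta n/50$ and $k\le k_{\max}\le(1/2-\delta)n$. Apply an interchange shake of depth $k$ to a settled layout of $I(n,s,a)$. A given cluster then fails to lean to its previous side with probability at most*

$$2\,(k_{\max}/n)^{\delta^2s/32}.$$

*The same holds for a relocation shake if, in addition, $k_{\max}\le n/40$.*

We can now prove the main lower bound.

**Proposition 8.** *For each $0<\delta<1/2$ there is $\kappa>0$ with the following property. Let $1\le k_{\max}\le(1/2-\delta)n$ and $T\ge1$, and suppose that*

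$$\rho:=\kappa\,\frac{n\ln(n/k_{\max})}{\ln(nT)}\ge1.$$

*There is an instance with $n$ facilities, zero clearances, and integer lengths and flows at most $n^{16}$, on which VNS with $T$ interchange shakes returns ratio at least $\rho$ with probability at least $1-1/n-3e^{-\rho}$. The same holds for relocation shakes if, in addition, $k_{\max}\le n/40$.*

**Proof.** Put $\theta=\max\{s_0,64/\delta^2\}$ and $\kappa=\delta/(5\cdot10^5\,\theta)$. Use $I(n,s,a)$ with

$$s=\left\lceil\frac{\theta\ln(nT)}{\ln(n/k_{\max})}\right\rceil,\qquad a=\left\lfloor\frac{\delta n}{150s}\right\rfloor.$$

Since $\ln(nT)\ge\ln(n/k_{\max})$, we have $\theta\le s\le2\theta\ln(nT)/\ln(n/k_{\max})$. It follows that $a\ge1666\rho-1\ge1600\rho$. Also $N\le3as\le\delta n/50$, so Proposition 7 applies.

By Propositions 4 and 5, with probability at least $1-3e^{-\rho}$, Step 1 returns a settled layout with at least $a/10$ torn spacers. Condition on this event.

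By Proposition 7 and the choice of $s$, a given cluster fails to lean to its previous side after a given shake with conditional probability at most $2(nT)^{-2}$. There are at most $n/2$ clusters and $T$ shakes. So, except with probability $1/n$, no such failure occurs. By Proposition 4, every descent then ends in a settled layout with the pattern obtained in Step 1. By Proposition 3(i), all these layouts have ratio at least $a/1600\ge\rho$. □

Thus, with $k_{\max}=\lfloor0.4n\rfloor$, guaranteeing ratio $n^{1-\varepsilon}$ with probability $1/2$ requires $\exp(\Omega(n^\varepsilon))$ shakes, for each fixed $0<\varepsilon<1$. The proof does not use the acceptance test in Step 2.3, so accepting worse local optima does not help.

The flow graph of $I(n,s,a)$ is disconnected only for convenience. Multiply all flows by $n^{19}$, and then add 1 to the flow of every pair. The added flows cost at most $n^{19}/2$ in any layout, while the original cost differences are integers by (3). A best move for the new instance is therefore a best move, possibly of zero gain, for the old one. The proof of Proposition 4 uses only this property, and Proposition 3(i) has enough slack for the added cost. So Proposition 8 also holds with all flows positive and polynomially bounded.

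### 5.2. A matching upper bound for relocation shakes

Let VNS-R be the variant that uses relocation shakes and draws each depth uniformly from $\{1,\dots,k_{\max}\}$, where $k_{\max}\le n$.

**Proposition 9.** *Assume zero clearances. If $1\le k\le k_{\max}$ and $T\ge n^{2k+5}$, then on every instance VNS-R returns ratio at most $2Kn/k$ with probability at least $1-ne^{-n^2/4}$.*

*Consequently, for $k_{\max}=\lfloor\sqrt n\rfloor$ and $n^7\le T\le n^{\sqrt n}$, its ratio is $O(n\log n/\log T)$ on every instance and $\Omega(n\log n/\log T)$ on some instance, each with probability $1-o(1)$.*

**Proof.** Let $p_t$ be the current layout after $t$ shakes, and put $Z_t=\max\{0,F(p_t)-K(n/k)F^*\}$. By Proposition 2, $Z_0\le KnF^*$, and some $k$-relocation lowers $F(p_t)$ by at least $Z_t/(4n^2)$.

The next shake produces this relocation with probability at least $n^{-2k-1}$. Indeed, there are at most $n$ depths, $n^k$ sets of size $k$, and $n^k$ placements of such a set. The descent cannot undo the gain, and $Z_t$ never increases. Therefore

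$$\mathbb E Z_T\le KnF^*\left(1-\tfrac14n^{-2k-3}\right)^T\le KnF^*e^{-n^2/4}.$$

Markov's inequality gives the first claim. For the second, take $k=\lfloor(\log_nT-5)/2\rfloor$, which lies between $(\log_nT)/9$ and $k_{\max}$. The lower bound is Proposition 8. □

### 5.3. Unequal clearances

The model of Palubeckis (2015) also allows a clearance $\gamma_{uv}$ between neighboring facilities $u$ and $v$. In this model, shakes made of disjoint interchanges may fail even with unlimited time. The example hides an isolated optimum, in the spirit of Papadimitriou and Steiglitz (1978).

**Proposition 10.** *For $n\ge3$ and any $\rho\ge1$, there is an instance with unit lengths and symmetric clearances on which VNS with interchange shakes never reaches ratio $\rho$, with probability at least $1-2^{n+1}n^{n/2+6}/n!=1-o(1)$. This holds for every $k_{\max}\le n/2$.*

**Proof.** Let $w_{1n}=1$ be the only nonzero flow. Set $\gamma_{uv}=0$ if $|u-v|=1$, set $\gamma_{1n}=\gamma_{n1}=\rho n$, and set all other clearances to $2\rho n$. The identity and its reverse cost $n-1$. Layouts with facilities 1 and $n$ adjacent cost $\rho n+1$, and all remaining layouts cost more.

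One insertion can make 1 and $n$ adjacent. Hence LS either reaches an optimum within two moves, or stops at cost $\rho n+1$ within one move. In particular, Step 2.3 can accept only an optimum.

Success therefore requires that the initial layout can be turned into an optimum by at most one insertion, one set of disjoint interchanges, and at most two further insertions. Each of these operations is inverted by one of the same type. There are at most $n^2$ insertions, including the trivial one, and at most $2^nn^{n/2}$ sets of disjoint pairs. So at most $2^{n+1}n^{n/2+6}$ initial layouts allow success. □

## 6. Conclusions

With zero clearances, one insertion descent has worst-case ratio $\Theta(n)$. In polynomial time, VNS with $k_{\max}\le(1/2-\delta)n$ improves this by at most a factor $O(\log n)$. If $k_{\max}\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, it gains at most a constant factor. These limits hold however quickly the neighborhoods are explored.

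Three questions remain open. Our upper bound in terms of $T$ is for relocation shakes, and for interchange shakes we know only $O(n)$. Proposition 8 does not cover $k_{\max}=n/2$. Finally, the instances of Section 4 use three widely separated lengths, so the worst case for lengths of similar size, as in the usual benchmarks, is not settled here.

## Appendix A. Proofs of Propositions 4, 5 and 7

**Proof of Proposition 4.** Put $\varphi(x)=x(M-x)$. Let $\Psi_1$ and $\Psi_2$ be the sums of $\varphi(x(v))$ over the spacers and over the members, respectively. By (3),

$$F=\text{const}+\omega\Lambda\Psi_1+\omega\Psi_2+F_0,$$

where $F_0$ is the contribution of the unit flows to the sum in (3). We have $0\le\omega\Psi_2+F_0<\omega\Lambda$. Moreover, the terms of $F_0$ belonging to facilities other than spacers total at most $\ell n^3/2<\omega$. This gives two rules.

- **(P1)** Of two layouts with different $\Psi_1$, the one with smaller $\Psi_1$ is cheaper.
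- **(P2)** If each spacer has the same facilities to its left in two layouts, the one with smaller $\Psi_2$ is cheaper.

We count staying in place as a move. Call $\min\{x(v),M-x(v)\}$ the *level* of $v$. Taking a facility of level $D$ out of the wall lowers its $\varphi$-term by at least $DM/2$. Moving a wall facility changes each $x(v)$ by at most 1, and each $\varphi$-term by less than $M$.

Suppose that all facilities in a set $Y$ have level at most $2N$. Call those with $x(v)\le2N$ *near-left*, and the others *near-right*. Since $M\ge49N$, the function $\varphi$ is strictly increasing on $[0,2N+1]$ and strictly decreasing on $[M-2N-1,M]$. This gives a third rule.

- **(P3)** Reinserting a given wall facility minimizes $\sum_{v\in Y}\varphi(x(v))$ exactly when it lands after all near-left and before all near-right facilities of $Y$. Such a position exists next to another wall facility.

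Let $C$ be a cluster that initially leans left. The other side is symmetric.

*Phase 1: some spacer is inside.* By (P1), each selected move lowers $\Psi_1$ as much as possible, and by a positive amount. So no member is moved, and a moved spacer does not end inside.

A wall move lowers $\Psi_1$ by less than $aM$. It can therefore be selected only when every spacer has level at most $2a$. At that point, at most $4a$ wall facilities lie before some near-left spacer or after some near-right spacer. By (P3), each wall move reduces this number by one and increases no spacer's level. Spacer moves do not increase the number. Hence Phase 1 has at most $4a$ wall moves.

Since $4as\le M$, at the end of this phase

$$\sum_{v\in C}x(v)\le(s/2-2)M,\tag{9}$$

and at most $s/4$ members of $C$ have $x(v)>0.9M+4a$.

*Phase 2: no spacer is inside.* By (P1), this remains true until LS stops. In particular, no wall move passes a spacer. Spacer moves do not change $x(v)$ for any member. Let $\alpha$ be the position immediately before the first wall facility. By (P2), for every member, position $\alpha$ is better than any inside position.

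*Claim. While (9) holds, every best position of a member $u\in C$ has $x(u)=0$.*

Move $u$ from $\alpha$ to any position after the last wall facility. For each facility $y$ passed, $o(y)$ changes by the flow from $u$ to the left of $y$ minus the flow from $u$ to the right of $y$. We bound the resulting changes in (3).

- The wall facilities contribute $\ell\sum_vw_{uv}(M-2x(v))$. Facility $u$ has unit flows to $s-1$ members and to at most one spacer. By (9), the contribution is at least $\ell\,[(s-1)M-(s-4)M-M]=2\ell M$.
- A passed spacer lies after the wall. By (9), at most $s/2-2$ other members of $C$ lie after it, so at least $s/2+1$ lie before it. Its contribution is positive.
- The passed members contribute at least $-n^2$ in total.
- The term of $u$ itself changes by at least $-n^2$, because no wall flow passes over $u$ in either position.

The total is at least $2\ell M-2n^2>0$, which proves the claim.

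Until the first wall move of Phase 2, the values $x(v)$ for $v\in C$ can therefore change only by dropping to zero. A wall move lowers $\Psi_2$ by less than $NM$. Comparing it, by (P2), with moving a member of highest level to $\alpha$ shows that it is selected only when all members have level at most $2N$.

We have $M-2N>0.9M+4a$. So just before the first wall move, if there is one,

$$|\{v\in C:x(v)\le2N\}|\ge3s/4.\tag{10}$$

Condition (10) implies (9), since $sM/4+2Ns\le(s/2-2)M$. Member moves preserve (10) by the claim, and wall moves preserve it by (P2) and (P3). Thus (9) holds throughout Phase 2. When LS stops, every member is in a best position. Hence nothing is inside, and $C$ lies to the left of the wall.

*The final layout is settled.* It remains to exclude a split of a cluster that leaned to neither side. Suppose that a cluster has members on both sides of the wall. By symmetry, assume that $r$ of them are on the right, where $1\le r\le s/2$. Choose one of these, $u$, without a flow to a spacer if possible.

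The flow from $u$ to the left side of the wall exceeds its flow to the right side by at least 1. Indeed, the difference is $s-2r+1\ge1$ if $u$ has no spacer flow. Otherwise $r=1$, and the difference is at least $s-2$.

Move $u$ to $\alpha$. Every passed wall facility lowers (3) by at least $\ell$, and no passed spacer raises it. The remaining terms rise by at most $2n^2<\ell M$. This is an improving move, a contradiction. □

**Proof of Proposition 5.** Generate the layout by sorting independent uniform keys $\xi_v\in[0,1]$. Apply Massart's inequality to the wall keys with $\varepsilon=1/(20\sqrt s)$. Since $M\ge98as$, except with probability $2e^{-M/(200s)}\le2e^{-a/40}$, we have

$$|x(v)/M-\xi_v|\le\frac1{20\sqrt s}\quad\text{for all members }v.\tag{11}$$

Call a cluster *low* if its keys sum to at most $s/2-\sqrt s/10$ and at most $s/4$ of them exceed $0.85$. Define *high* symmetrically. Under (11), a low cluster leans left and a high cluster leans right, because $\sqrt s/20\ge3$.

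By the central limit theorem and the law of large numbers, the probability of being low tends, as $s\to\infty$, to the probability that a standard normal variable is below $-\sqrt{12}/10$. This exceeds $0.36$. Fix $s_0\ge3600$ so that the probability of being low is at least $1/3$ for all $s\ge s_0$.

Independently for each $i$, one of $C_i,C_i'$ is then low and the other high with probability at least $2/9$. By (4), fewer than $a/10$ indices have this property with probability at most $e^{-2a(2/9-1/10)^2}\le e^{-a/40}$. Adding the two failure probabilities completes the proof. □

**Proof of Proposition 7.** Put $r=k_{\max}/n$, and assume that the cluster $C$ is on the left.

*Case 1: $r\le1/40$.* Either type of shake relocates a uniformly random set of fixed size at most $2rn\le n/20$. By Proposition 3(ii), failure requires this set to contain at least $t=\lceil s/4\rceil$ members of $C$. This has probability at most

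$$\binom st(2r)^t\le(8er)^t\le r^{s/32},$$

where we used $8e<40^{7/8}\le r^{-7/8}$.

*Case 2: $r>1/40$.* Here the shake is an interchange shake. Reveal, for one member of $C$ at a time, whether it is swapped and with whom. Let $Y_i$ be the new position of the $i$-th member minus one. This bounds its new $x$-value from above.

If the member is not swapped, or is the partner of an earlier member, then $Y_i\le N$. At every step the unrevealed pairs form a uniform matching of size at most $k$ on at least $n-2s+2$ facilities. So a given unrevealed facility is the partner of a newly considered member with conditional probability at most

$$\frac{2k}{(n-2s)^2}\le\frac{1-2\delta}{(1-\delta/50)^2\,n}\le\frac{1-\delta}n.$$

Consequently $Y_i$ has conditional mean at most $\mu=N+(1-\delta)n/2$. The assumptions on $N$ and $s$ give

$$\frac{(s/2-3)M}s-\mu\ge\frac{\delta n}2-\frac{3N}2-\frac{3n}s\ge\frac{\delta n}4.$$

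By (4), the first condition of (8) fails with probability at most $e^{-\delta^2s/8}$.

The conditional probability that $Y_i>0.9M$ is at most $(n-0.9M)/n\le1/8$. By (4), the second condition fails with probability at most $e^{-s/32}\le e^{-\delta^2s/8}$. Finally, $\ln(1/r)<4$, so $2e^{-\delta^2s/8}\le2r^{\delta^2s/32}$. □
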